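# The Price of Protecting Every User in Online Beam Training

Claude

*Autonomous unpublished manuscript*

**Abstract**—A base station that learns which beams to train must experiment on the users it serves. We determine how long learning takes if no user may receive a beam set whose expected utility is more than $\rho$ below that of the initial set. Each user trains $B$ beams, the codebook is orthonormal with $K\ge 2B$ beams, and the utility is the capped power of the strongest trained beam. Channels are narrowband and i.i.d., with bounded mean energy and otherwise arbitrary law.

Up to factors polynomial in $K$, the worst-case number of users needed to come within a fixed $\epsilon<1/2$ of the best codebook subset is $\exp(\Theta(1/\sqrt{\rho\,\mathsf{SNR}}))$, for $\mathsf{SNR}\ge1$ and $\rho\gtrsim 1/B$. The converse covers all unit-norm beams. The matching algorithm needs amplitude and phase control. If only codebook beams are trained, then even without noise the number is $\exp(\Theta(1/\rho))$ for $\rho\gg B^{-1/2}$, and it is infinite for $\rho\ll B^{-1/2}$ and large $B$. In that noise-free setting, vanishing average regret has a sharp asymptotic threshold at $\rho=\sqrt{\ln B/B}$.

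## I. Introduction

Millimeter wave links can avoid an exhaustive beam sweep by training a short list of beams suited to the user's location. Va, Shimizu, Bansal and Heath [1] learn this list online. They observed that a learner with logarithmic regret can still serve its early users badly. Their remedy keeps reliable beams in most training slots and admits only a few risky ones. They argued that this trades learning speed for lower individual risk, and that such risk control is central to practical learning.

The terms of this trade were left open. The analysis in [1] bounds cumulative regret under an idealized reward and gives no guarantee to an individual user. It is natural to expect that exploring with a fraction $\rho$ of the slots slows learning by a factor $1/\rho$. We show that the worst-case cost is exponential. The value of a new list depends on how its beams fail together, and this is hard to infer from a small part of the list.

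For the model of Section II, and up to factors polynomial in $K$ in the learning times, we prove the following.

- **A limit for all beams.** For $\mathsf{SNR}\ge 1$ and $\rho\gtrsim1/B$, every safe learner can be held near half the optimal utility for $\exp(\Omega(1/\sqrt{\rho\,\mathsf{SNR}}))$ users. Beam refinement, multi-lobe beams and compressive probing do not avoid this.
- **A matching algorithm.** In the same range, random superposition beams attain this order in the exponent for every channel law of bounded mean energy.
- **The cost of codebook selection.** With noise-free measurements and large $B$, a learner that only swaps codebook beams needs $\exp(\Theta(1/\rho))$ users when $\rho\gg B^{-1/2}$. When $\rho\ll B^{-1/2}$, it can be held near half the optimum forever.
- **A sharp threshold.** For such learners, as $B\to\infty$, the smallest tolerance that permits vanishing average regret is $(1+o(1))\sqrt{\ln B/B}$.

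Baseline guarantees have been studied extensively for bandits. Conservative bandits constrain the cumulative reward [2], as does recent work on combinatorial semi-bandits [3]. Constraints on every action appear in linear bandits [4], [5]. Closest to our setting are Katariya et al. [6], who interleave new items with a baseline list under an itemwise constraint. Their reward is additive, and exploring with one slot multiplies the regret bound by about the list length. Beam training rewards the best item instead. That reward has been studied without a baseline constraint [7], [8], and beam subsets have been certified from previously collected channels [9]. We know of no earlier characterization of the cost of a per-action guarantee for it.

Several of our tools are borrowed. The square-root scale in approximate inclusion–exclusion is due to Linial and Nisan [10], and it also governs learning choice models from small slates [11]. Our moment-matching laws adapt Špalek's dual polynomial supported on squares [12]. Moment matching and Chebyshev estimators are standard in functional estimation [13], [14]. The exponential cost of estimating an all-zero probability from subsampled coordinates was determined in [15], and our selection estimator is the Poisson smoothing of [16] in Laguerre form. Random beams are familiar from compressive channel estimation [17]. The new steps are to derive an energy constraint from safety, to bound the information that any beams can collect under that constraint, and to build an estimator that meets this bound.

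Section II gives the model and Section III a common algorithmic framework. Sections IV and V treat arbitrary beams and codebook beams. Section VI concludes, and the appendices contain the proofs.

## II. System and risk model

### A. System model

We consider one location bin. User $t$ has a narrowband channel $h_t\in\mathbb C^K$, written in the coordinates of an orthonormal codebook such as the DFT codebook. The channels are i.i.d. with an unknown law in
$$\mathcal P_L=\{P:\ \mathbb E\|h\|^2\le L\}.$$
The coordinates may be dependent in any way.

Using past observations and private randomness, the learner chooses an action $W=(w_1,\dots,w_B)$ of unit-norm beams. It observes
$$y_b=w_b^*h+z_b,\qquad b=1,\dots,B,$$
with independent noises $z_b\sim\mathcal{CN}(0,\sigma^2)$. We write $\mathsf{SNR}=1/\sigma^2\ge1$. A *selection policy* uses only codebook beams, and we then identify an action with its index set $\mathcal S$.

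As in [1], the user is served by the strongest trained beam. Noise therefore affects the learner's data, while the final choice among the trained beams is idealized. The expected utility is
$$f(W)=\mathbb E\max_b\min\{|w_b^*h|^2,1\}.$$
The cap represents the power at which the link reaches its top rate. Put $X_i=\min\{|h_i|^2,1\}$. The benchmark $f^\star$ is the largest value of $f(\mathcal S)=\mathbb E\max_{i\in\mathcal S}X_i$ over sets of $B$ codebook beams.

### B. Quantifying risk and learning time

The learner starts with an incumbent set $\mathcal A$ of $B$ codebook beams and no other data. Given a tolerance $\rho\in(0,1]$, an action is *admissible* if
$$f(W)\ge f(\mathcal A)-\rho .$$
A policy is *safe* if, for every law in $\mathcal P_L$, with probability at least $1-\delta$ all its actions are admissible.

The guarantee applies to the beams a user actually receives. A guarantee on average over the learner's randomness could be met by exploring freely on a fraction $\rho$ of the users. That would put the whole burden on those users.

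The *learning time* is the least $T\ge1$ for which some safe policy achieves the following: for every law in $\mathcal P_L$, with probability at least $1-\delta$, we have $f(W_t)\ge f^\star-\epsilon$ for all $t\ge T$. We denote it by $T_{\rm all}$ for arbitrary beams. We denote it by $T_{\rm sel}$ for selection policies with $\sigma=0$.

Throughout, $\epsilon\in(0,1/2)$, $\delta\in(0,1/4]$ and $L\ge3$ are fixed. The constants $c,C>0$, and those hidden in $O(\cdot)$, depend only on these three numbers.

## III. Proposed safe learning framework

Our two finite-time algorithms first free some slots and shorten the codebook. They then evaluate all subsets of the shortlist and switch at most once.

Define $\psi_\lambda(y)=\lambda^{-1}e^{-|y|^2/\lambda}$. For $z\sim\mathcal{CN}(0,V)$, Gaussian integration gives
$$\mathbb E\,\psi_\lambda(a+z)=\psi_{\lambda+V}(a).\tag{1}$$
The score $\beta_i=3\,\mathbb E[1-e^{-|h_i|^2/2}]$ therefore has the unbiased estimate $3-6\psi_{2-\sigma^2}(y)\in[-3,3]$, where $y$ is one measurement of beam $i$.

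**Algorithm 1: Screen, evaluate, deploy**

1. Train $\mathcal A$ and estimate its scores to accuracy $\alpha=\epsilon/(8B)$.
2. Remove the $r=\lfloor\rho B/(2L)\rfloor$ beams with the smallest estimates. Keep the other $B-r$ beams in every action until Step 5.
3. Use a free slot to estimate all other scores to accuracy $\alpha$. Set $\mathcal J=\mathcal A\cup\{i:\hat\beta_i\ge2\alpha\}$ and $n=|\mathcal J|$.
4. Use the free slots to form estimates $\hat f(\mathcal S)$ for all $\mathcal S\subseteq\mathcal J$, with target accuracy $\epsilon_0=\epsilon/8$.
5. Let $\hat{\mathcal S}$ maximize $\hat f$ over $B$-subsets of $\mathcal J$. Deploy it forever if $\hat f(\hat{\mathcal S})\ge\hat f(\mathcal A)+2\epsilon_0$. Otherwise deploy $\mathcal A$.

**Lemma 1.** *Let $\rho\ge2L/B$, so that $r\ge\max\{1,\rho B/(4L)\}$. Steps 1–3 can be run with $O(KB^2\ln K)$ users so that, with probability at least $1-\delta/2$:*

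*(a) every action containing the kept beams is admissible;*

*(b) $n/r=O(1/\rho)$;*

*(c) if Step 4 meets its accuracy, the deployed set is admissible and has value at least $f^\star-\epsilon$.*

Any exponential cost thus lies in Step 4.

## IV. Safe learning with arbitrary beams

### A. Problem statement

Step 4 must evaluate sets of $B$ beams with only $r$ slots. A superposition beam can cover all of $\mathcal J$, but it spreads its power over $n$ directions. After averaging $r$ slots, the SNR per direction is $r\,\mathsf{SNR}/n$, which may be of order $\rho\,\mathsf{SNR}$. When this is small, one user's measurement says little about that user's channel. The estimator must recover the relevant features of the channel law across users.

### B. Random superposition estimator

Add a reference index $0$ with $h_0=1$, and put $\mathcal J_0=\mathcal J\cup\{0\}$. Write $\gamma_i=|h_i|^2$ and $\Lambda=\sum_{i\in\mathcal J_0}\gamma_i\ge1$.

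Imagine drawing $k$ indices $I=(i_1,\dots,i_k)$ independently from the distribution $(\gamma_i/\Lambda)_i$. Averaged over the channel, their law is
$$\pi(I)=\mathbb E[\gamma_I\Lambda^{-k}],\qquad\gamma_I=\gamma_{i_1}\cdots\gamma_{i_k}.$$
Let $\hat p$ be the empirical distribution of the draws, and define
$$F_{\mathcal S}(I)=\min\{1,\max_{i\in\mathcal S}\hat p_i/\hat p_0\},$$
with value $1$ if $\hat p_0=0$. For a large constant $k$, the sum $\sum_I\pi(I)F_{\mathcal S}(I)$ approximates $f(\mathcal S)$ for every $\mathcal S$. It therefore suffices to estimate $\pi$.

With $\kappa$ a large constant, set
$$k=\Big\lceil\frac{64^2(L+1)^2}{\epsilon^2}\Big\rceil,\quad\tau=\max\Big\{\frac{\kappa n\sigma^2}{r},\frac{32(L+1)}\epsilon\Big\},\quad d=\Big\lceil16\sqrt{k\tau/\epsilon}\Big\rceil.$$
Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. Define $Q$ and coefficients $b_j$ by
$$Q(x)=\frac{\mathsf T_d\big((1+\frac1{2\tau})x\big)}{\mathsf T_d(1+\frac1{2\tau})},\qquad\Big(\frac{1-Q(x)}{1-x}\Big)^k=\sum_jb_jx^j.$$
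For $\xi\in\mathbb C^{\mathcal J_0}$, let
$$\ell_\theta(\xi)=\prod_{i\in\mathcal J_0}\theta_i^{-1}e^{-|\xi_i|^2(1/\theta_i-1)},\qquad H_I(\xi)=\partial_{\theta_{i_1}}\!\cdots\partial_{\theta_{i_k}}\ell_\theta(\xi)\big|_{\theta=\mathbf 1}.$$

**Algorithm 2: Step 4 with superposition beams**

1. For each user, draw $\xi\sim\mathcal{CN}(0,\mathrm{Id})$ on $\mathcal J_0$. Train the beam $\xi_{\mathcal J}/\|\xi_{\mathcal J}\|$ in all $r$ free slots.
2. If $\|\xi_{\mathcal J}\|^2>\kappa n$, record zero for every $I$ and go to the next user.
3. Otherwise, average the $r$ outputs and multiply by $\|\xi_{\mathcal J}\|$. Add $\bar\xi_0$ and enough artificial noise to obtain $Y=\sum_{i\in\mathcal J_0}\bar\xi_ih_i+\mathcal{CN}(0,\tau)$. For every $I\in\mathcal J_0^k$, record
$$Z_I=H_I(\xi)\sum_jb_j\frac{(-1)^{k+j}(2\tau)^{j+1}}{(k+j)!}\,\partial_\lambda^j\psi_\lambda(Y)\big|_{\lambda=\tau}.\tag{2}$$
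4. Let $\hat\pi(I)$ be the average record, and set $\hat f(\mathcal S)=\sum_I\hat\pi(I)F_{\mathcal S}(I)$.

### C. Learning time analysis

**Theorem 1.** *For $K\ge2B$, $\mathsf{SNR}\ge1$ and $C/B\le\rho\le1$,*
$$\frac12\exp\Big(\frac c{\sqrt{\rho\,\mathsf{SNR}}}\Big)\le T_{\rm all}\le K^C\exp\Big(\frac C{\sqrt{\rho\,\mathsf{SNR}}}\Big).$$
*Algorithms 1 and 2 attain the upper bound.*

The theorem determines $\ln T_{\rm all}$ up to a constant factor whenever $(\rho\,\mathsf{SNR})^{-1/2}$ is at least a large multiple of $\ln K$. When $\rho\,\mathsf{SNR}\ge1$, it gives a polynomial learning time. Spare SNR can thus pay for a stricter guarantee.

The lower bound uses two channel laws, each with fewer than two rays on average. Under one, a new beam set has utility $1$. Under the other, it is nearly useless. Safety under the second law limits the share of beam energy aimed at the new directions to $O(\rho)$. Rare channels with many rays then make the two laws almost indistinguishable.

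The lower bound also applies to any restricted family of beams. In particular, at finite SNR it covers phase-only arrays, transmit–receive beam pairs and the refined beams of [1].

## V. Safe learning by beam selection

### A. Subsampling estimator

We now allow only codebook beams and take $\sigma=0$, as in the first layer of [1]. Let $N_{\mathcal S}(u)=|\{i\in\mathcal S:X_i>u\}|$. Then
$$f(\mathcal S)=1-\int_0^1\mathbb P[N_{\mathcal S}(u)=0]\,du.\tag{3}$$

For Step 4, form a set $\mathcal R$ for each user by including each beam of $\mathcal J$ independently with probability $s=r/(2n)$. Train $\mathcal R$ in the free slots if it fits. With $\mathsf L_j$ the Laguerre polynomial, define
$$\phi(j)=\int_0^{2\ln(32/\epsilon)}e^{-x}\,\mathsf L_j(x/s)\,dx.$$
Estimate $f(\mathcal S)$ by the average over users of
$$1-\mathbf 1\{|\mathcal R|\le r\}\int_0^1\phi(N_{\mathcal S\cap\mathcal R}(u))\,du.\tag{4}$$

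### B. Learning time analysis

**Theorem 2.** *Let $B\ge C$ and $K\ge2B$. Then:*

*(a) $T_{\rm sel}\ge\frac12e^{c/\rho}$ for every $\rho\in(0,1]$;*

*(b) $T_{\rm sel}=\infty$ if $\rho\le c/\sqrt B$;*

*(c) $T_{\rm sel}\le K^Ce^{C/\rho}$ if $C/\sqrt B\le\rho\le1$.*

To compare the theorems, fix the SNR in Theorem 1, let $K$ be polynomial in $B$, and take $\rho=B^{-a}$. For $0<a<1/2$, we have $\ln T_{\rm sel}=\Theta(B^a)$ and $\ln T_{\rm all}=\Theta(B^{a/2})$. For $1/2<a<1$, noise-free selection cannot learn safely at all, while noisy superposition still can.

### C. Regret analysis

We next remove the time limit and ask for exact optimality. Consider the long-run regret
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(f^\star-f(\mathcal S_t)\big).$$
Let $\Gamma(B,\rho)$ be the infimum of all $g$ with the following property. For every $K$, some safe noise-free selection policy keeps this regret at most $g$ with probability at least $1-\delta$, under every law in $\mathcal P_L$.

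**Theorem 3.** *Fix $a>0$, set $\rho=a\sqrt{\ln B/B}$, and let $B\to\infty$. If $a<1$, then $\Gamma(B,\rho)=B^{-a^2/2+o(1)}$. If $a\ge1$, then $\Gamma(B,\rho)=0$ for all sufficiently large $B$.*

With $\rho B$ free slots, every set can be evaluated to within about $e^{-\rho^2B/2}$. Once this error falls below a constant multiple of $\rho$, the leading sets are known to be admissible and can be tested directly. This explains the jump to zero. The critical number of exploration slots is asymptotically $\sqrt{B\ln B}$.

The hard channels in Theorems 2 and 3 have codebook strengths in $\{0,1\}$. Those lower bounds therefore hold unchanged when risk is measured by outage probability.

## VI. Conclusions

For narrowband channels of bounded mean energy, we determined the order of the exponent in the tradeoff between individual risk and learning time, in the ranges stated above. It is $1/\rho$ for codebook selection and $1/\sqrt{\rho\,\mathsf{SNR}}$ for arbitrary beams.

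These are worst-case bounds on the number of users. The constants are large, and Step 5 is an exhaustive search, so we do not claim a practical implementation. The lower bounds rely on rare channels with many rays and do not give these rates under a fixed cap on the number of rays. Attaining Theorem 1 with phase-only hardware or wideband channels remains open.

## Appendix A: Proof of Lemma 1

By Hoeffding's inequality, $O(B^2\ln K)$ samples per beam make all $K$ score estimates $\alpha$-accurate with probability at least $1-\delta/2$. Assume this event.

Since $\min\{x,1\}\le3(1-e^{-x/2})\le3x/2$, we have $\mathbb EX_i\le\beta_i$ and $\sum_i\beta_i\le3L/2$. Removing beams from a set lowers its value by at most the sum of their scores.

The scores of the beams removed in Step 2 sum to at most
$$\frac rB\Big(\frac{3L}2+2B\alpha\Big)\le\frac{2Lr}B\le\rho.$$
This proves (a).

Every beam in $\mathcal J\setminus\mathcal A$ has score at least $\alpha$. Hence $n\le B+12LB/\epsilon$, which proves (b).

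Every beam outside $\mathcal J$ has score below $3\alpha$. The best $B$-subset of $\mathcal J$ therefore has value at least $f^\star-3\epsilon/8$. If Step 5 switches, then $f(\hat{\mathcal S})\ge f(\mathcal A)$, and $\hat{\mathcal S}$ is within $2\epsilon_0$ of that best subset. Otherwise $\mathcal A$ is within $4\epsilon_0$ of it. This proves (c). ∎

## Appendix B: Proof of the upper bound in Theorem 1

Condition on the success of Steps 1–3. Note that $\mathbb E\Lambda\le L+1$.

*Approximation by draws.* Let $p_i=\gamma_i/\Lambda$ and $D=\|\hat p-p\|_\infty$. Then $\mathbb E[D\mid h]\le k^{-1/2}$, because $\mathbb E[\|\hat p-p\|_2^2\mid h]\le1/k$.

We have $\hat p_0F_{\mathcal S}=\min\{\hat p_0,\max_{\mathcal S}\hat p_i\}$ and $0\le F_{\mathcal S}\le1$. It follows that
$$\big|p_0F_{\mathcal S}-\min\{p_0,\max_{\mathcal S}p_i\}\big|\le2D.$$
Dividing by $p_0=1/\Lambda$ gives $|F_{\mathcal S}-\max_{\mathcal S}X_i|\le2\Lambda D$. Hence
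$$\Big|\sum_I\pi(I)F_{\mathcal S}(I)-f(\mathcal S)\Big|\le\frac{2(L+1)}{\sqrt k}\le\frac\epsilon{32}.\tag{5}$$

*Mean of the statistic.* When $\|\xi_{\mathcal J}\|^2\le\kappa n$, the rescaled measurement noise has variance at most $\tau$, so $Y$ can be formed as stated. For the analysis, define $Y$ and $Z_I$ by the same formulas for every $\xi$. The actual record is then $Z_I\mathbf 1\{\|\xi_{\mathcal J}\|^2\le\kappa n\}$.

The function $\ell_\theta$ is the density of $\mathcal{CN}(0,\operatorname{diag}\theta)$ relative to $\mathcal{CN}(0,\mathrm{Id})$. By (1),
$$\mathbb E[\ell_\theta(\xi)\psi_\lambda(Y)\mid h]=\frac1{\lambda+\tau+\sum_i\theta_i\gamma_i}.$$
We may differentiate under the expectation near $(\theta,\lambda)=(\mathbf 1,\tau)$, since the derivatives are dominated by a polynomial in $\|\xi\|$ times $e^{\|\xi\|^2/2}$. This gives
$$\mathbb E\big[H_I\,\partial_\lambda^j\psi_\lambda(Y)|_{\lambda=\tau}\mid h\big]=\frac{(-1)^{k+j}(k+j)!\,\gamma_I}{(2\tau+\Lambda)^{k+j+1}}.$$
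Put $x=2\tau/(2\tau+\Lambda)$, so that $(1-x)(2\tau+\Lambda)=\Lambda$. Substituting into (2) yields
$$\mathbb E[Z_I\mid h]=\gamma_I\Lambda^{-k}\,x\,(1-Q(x))^k.$$

*Bias.* Since $\Lambda\ge1$, we have $0<(1+\frac1{2\tau})x\le1$. Also $\mathsf T_d(1+u)\ge1+d^2u$ for $u\ge0$. Therefore
$$|Q(x)|\le2\tau/d^2\le\epsilon/(128k),$$
and so $|(1-Q(x))^k-1|\le\epsilon/64$. Moreover $\mathbb E(1-x)\le(L+1)/(2\tau)\le\epsilon/64$. Since $\sum_I\gamma_I\Lambda^{-k}=1$,
$$\sum_I|\mathbb EZ_I-\pi(I)|\le\epsilon/32.\tag{6}$$

*Second moment.* Let $k_i$ be the multiplicity of $i$ in $I$. The Laguerre generating function [18] gives
$$H_I=\prod_i(-1)^{k_i}k_i!\,\mathsf L_{k_i}(|\xi_i|^2).$$
The $\mathsf L_j$ are orthonormal for the standard exponential law, so $(\mathbb EH_I^2)^{1/2}\le k!$.

On the complex circle $|\lambda-\tau|=\tau/2$, we have $|\psi_\lambda(Y)|\le2/\tau$. Cauchy's estimate bounds the $j$th derivative at $\tau$ by $j!(2/\tau)^{j+1}$.

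By the Chebyshev recurrence, the absolute coefficients of $\mathsf T_d$ sum to at most $3^d$. Those of $Q$ thus sum to at most $5^d$. Since $Q(1)=1$, those of $(1-Q)/(1-x)$ sum to at most $d5^d\le10^d$. Hence $\sum_j|b_j|\le10^{kd}$, and $b_j=0$ for $j\ge kd$. Consequently
$$(\mathbb EZ_I^2)^{1/2}\le\sum_j|b_j|4^{j+1}\le40^{kd}.$$

*Sample size.* The Chernoff bound gives $\mathbb P[\|\xi_{\mathcal J}\|^2>\kappa n]\le2^ne^{-\kappa n/2}$. After $M$ users, the Cauchy–Schwarz inequality yields
$$\mathbb E\sum_I|\hat\pi(I)-\mathbb EZ_I|\le(n+1)^k40^{kd}\big(M^{-1/2}+2^{n/2}e^{-\kappa n/4}\big).\tag{7}$$

If $\kappa\ge32(L+1)/\epsilon$, then $\tau\le\kappa n$. The logarithm of the prefactor in (7) is then $O(\sqrt\kappa\,n)$, with a constant independent of $\kappa$. A large constant $\kappa$ therefore makes the second contribution at most $\epsilon\delta/64$ for all $n\ge1$. Taking $M=O((n+1)^{2k}40^{2kd})$ does the same for the first.

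By Markov's inequality, the sum in (7) is at most $\epsilon/16$ with probability at least $1-\delta/2$. Together with (5) and (6), this gives accuracy $\epsilon/8$ for all $\mathcal S$ at once.

Finally, $n\le K$, and Lemma 1(b) gives $d=O(1+(\rho\,\mathsf{SNR})^{-1/2})$. Parts (a) and (c) of Lemma 1 complete the proof. ∎

## Appendix C: Proof of the lower bounds in Theorems 1 and 2

Fix a set $\mathcal G$ of $B$ codebook beams disjoint from $\mathcal A$. For $v\in[0,1]$ and a law $\mu$ on $\{0,\dots,B\}$, define a channel law $P(v,\mu)$ as follows.

- With probability $v$, one uniformly chosen beam of $\mathcal A$ carries a ray.
- Independently, draw $N\sim\mu$ and put rays on a uniformly chosen $N$-subset of $\mathcal G$.
- The ray gains are independent uniform signs, and all other coordinates are zero.

Then $f(\mathcal A)=v$, $f(\mathcal G)=1-\mu(0)$ and $\mathbb E\|h\|^2=v+\mathbb EN$. For an action $W$, define its energy share on $\mathcal G$ by
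$$s=\frac1B\sum_b\sum_{i\in\mathcal G}|w_{b,i}|^2.$$

**Lemma 2.** *Under $P(v,\mu)$,*
$$f(W)\le v-s\big[v\mu(0)-(1-v)\mathbb EN\big].\tag{8}$$
*For codebook beams, $\mu(0)$ may be replaced by $\mu(0)+(1-s)\mu(1)$.*

*Proof.* The utility is at most $1$, and also at most $\sum_b|w_b^*h|^2$. Given no ray in $\mathcal A$, this sum has mean $s\,\mathbb EN$. Given a ray in $\mathcal A$ and $N=0$, it has mean at most $1-s$. Using the bound $1$ in the remaining case gives (8).

For codebook beams, the bound $1-s$ also applies when $N=1$ and that ray misses the trained beams. Given $N=1$, this has probability at least $1-s$. ∎

**Lemma 3.** *Let $\mu_0,\mu_1$ be supported on $\{0,\dots,N_{\max}\}$, where $N_{\max}\le B$, and have equal moments through order $j$. Let $\Delta$ be the $L^1$ distance between the laws of one user's observations under $P(v,\mu_0)$ and $P(v,\mu_1)$. For any action,*
$$\Delta\le\sum_{k>j}(2eN_{\max}\,s\,\mathsf{SNR})^k.\tag{9}$$
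*For codebook beams, even with $\sigma=0$,*
$$\Delta\le\sum_{j<k\le sB}(2eN_{\max}\,s/k)^k.\tag{10}$$

*Proof.* Let $g_i=(\bar w_{b,i})_b\in\mathbb C^B$ be the response to a unit ray on beam $i$. Then $\sum_{i\in\mathcal G}\|g_i\|^2=sB$. Define the signed measure
$$D_i=\tfrac12(\delta_{g_i}+\delta_{-g_i})-\delta_0.$$
Let $\bar D_k$ be the average, over $k$-subsets of $\mathcal G$, of the convolution of the corresponding $D_i$.

Given the occupied beams of $\mathcal G$, the law of their contribution is the convolution of the measures $\delta_0+D_i$. Expanding and averaging shows that its unconditional law is
$$\sum_k\mathbb E\tbinom Nk\,\bar D_k.$$
The coefficients under $\mu_0$ and $\mu_1$ agree for $k\le j$. For larger $k$, they differ by at most $\binom{N_{\max}}k\le(eN_{\max}/k)^k$. Adding the independent contribution of $\mathcal A$ cannot increase the distance.

For (9), let $\mathcal N_V$ denote the law $\mathcal{CN}(0,V\,\mathrm{Id})$. Along any real unit direction, the second derivative of its density has $L^1$ norm at most $4/V$. Taylor's formula with integral remainder then gives
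$$\|D_i*\mathcal N_V\|_1\le2\|g_i\|^2/V.$$
Split the noise into $k$ independent parts of variance $\sigma^2/k$, and attach one part to each factor $D_i$. The $L^1$ norm is submultiplicative under convolution. By Maclaurin's inequality, the average product over $k$-subsets of nonnegative numbers is at most the $k$th power of their mean. Hence
$$\|\bar D_k*\mathcal N_{\sigma^2}\|_1\le(2ks\,\mathsf{SNR})^k,$$
which proves (9).

For codebook beams, at most $sB$ of the $D_i$ are nonzero, and each has norm at most $2$. Thus $\|\bar D_k\|_1\le(2s)^k$, and $\bar D_k=0$ for $k>sB$. This proves (10). ∎

**Lemma 4.** *For every $\eta\in(0,1/2)$ there is an integer $q\ge1/\eta$ with the following property. For every $m\ge1$, there are laws $\mu_0,\mu_1$ on $\{0,\dots,q^2m^2\}$ with equal moments through order $m+1$, common mean at most $1+\eta$, $\mu_0(0)\ge1-\eta$ and $\mu_1(0)=0$.*

*Proof.* Take the $m+3$ nodes $0,1,q$ and $q^2l^2$ for $1\le l\le m$. Their divided difference annihilates polynomials of degree at most $m+1$, and its coefficients alternate in sign. Scale the coefficient at $0$ to be $1$. The absolute coefficient at a node $x\ne0$ is then
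$$\omega_x=\prod_{y\ne0,x}\frac y{|y-x|},$$
where $y$ runs over the nodes.

We have $\omega_1\le(1-1/q)^{-1}(1-2/q^2)^{-1}$. For $x=q^2l^2$,
$$x\omega_x=\frac x{x-1}\cdot\frac q{x-q}\cdot\frac{2(m!)^2}{(m-l)!(m+l)!}\le\frac{16}{3ql^2}.$$
The coefficients at $0$ and $q$ are positive. So the sum $\Sigma$ of $x\omega_x$ over nodes with negative coefficient is at most $\omega_1+9/q$. For large $q$, this is at most $1+\eta$, uniformly in $m$.

The positive and negative parts have the same mass, which lies in $[1,\Sigma]$. Normalizing them gives $\mu_0$ and $\mu_1$, respectively. ∎

*A coupling step.* Suppose two laws $P_0,P_1\in\mathcal P_L$ have $\Delta\le\Delta_0$ for every action admissible under $P_0$. Run a safe policy under both with the same private randomness. While the histories agree and the action is $P_0$-admissible, couple the next observations so that they differ with probability at most $\Delta_0/2$. Safety under $P_0$ then gives
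$$\mathbb P_1[W_1,\dots,W_T\text{ are all }P_0\text{-admissible}]\ge1-\delta-T\Delta_0/2.\tag{11}$$

*Completing the proofs.* Set $\eta=(1/2-\epsilon)/3$ and $v=1/2+\eta$. Let $P_i=P(v,\mu_i)$, with $\mu_i$ from Lemma 4. Both laws have mean energy below $2$.

Under $P_0$, the bracket in (8) is at least $v(1-\eta)-(1-v)(1+\eta)=\eta$. Every $P_0$-admissible action therefore has $s\le\rho/\eta$. Choose $m$ according to the case.

1. *Arbitrary beams.* Take $m=\lfloor(\eta/(4eq^2\rho\,\mathsf{SNR}))^{1/2}\rfloor$. Then $q^2m^2\le1/\rho\le B$, and (9) gives $\Delta\le2^{-m-1}$.
2. *Codebook beams with $\rho>\eta/(q\sqrt B)$.* Take $m=\lfloor\eta/(4eq^2\rho)\rfloor$. Again $q^2m^2\le B$, and (10) gives $\Delta\le2^{-m-1}$.
3. *Codebook beams with $\rho\le\eta/(q\sqrt B)$ and $B\ge q^2$.* Take $m=\lfloor\sqrt B/q\rfloor\ge1$. Then $sB<m+1$, so (10) gives $\Delta=0$.

If $m=0$, the learning time is at least $2^m=1$ by definition. If $m\ge1$, then $s\le\rho/\eta\le q^{-2}\le\eta$ in each case. By (8), every $P_0$-admissible action then has value at most $1/2+2\eta<1-\epsilon$ under $P_1$. Yet $f^\star=f(\mathcal G)=1$ under $P_1$.

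In the first two cases, (11) with $T=2^m$ gives probability at least $1/2>\delta$. The learning time therefore exceeds $2^m$. This proves the lower bound in Theorem 1, and Theorem 2(a) in the range of case 2. In case 3, (11) gives probability at least $1-\delta$ for every $T$, so the learning time is infinite. This proves Theorem 2(b) and the rest of (a). ∎

## Appendix D: Proof of Theorem 2(c)

We use the formula $\mathsf L_j(x)=\sum_k\binom jk(-x)^k/k!$, orthonormality for the weight $e^{-x}$, and the bound $|\mathsf L_j(x)|\le e^{x/2}$ for $x\ge0$ [18]. Here $s=r/(2n)$.

If $J\sim\mathrm{Bin}(N,s)$, then $\mathbb E\binom Jk=\binom Nks^k$, and so $\mathbb E\,\mathsf L_J(x/s)=\mathsf L_N(x)$. Also $\int_0^\infty e^{-x}\mathsf L_N(x)\,dx=\mathbf 1\{N=0\}$. Applying Cauchy–Schwarz to the omitted tail of this integral gives
$$|\mathbb E\phi(J)-\mathbf 1\{N=0\}|\le\epsilon/32.$$
Moreover $|\phi|\le\Phi:=(32/\epsilon)^{1/s}$, and $\Phi=e^{O(1/\rho)}$ by Lemma 1(b).

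The Chernoff bound gives $\mathbb P[|\mathcal R|>r]\le e^{-r/6}$. By (3), the bias of (4) is at most $\epsilon/32+\Phi e^{-r/6}$. Since $r\ge\rho B/(4L)$, this is at most $\epsilon/16$ once $\rho^2B$ exceeds a large constant.

Hoeffding's inequality and a union bound over the $2^n$ subsets show that $O(n\Phi^2)$ users make all sampling errors at most $\epsilon/16$, with probability at least $1-\delta/2$. Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 3

Define
$$a_k=\frac{(B!)^2}{(B+k)!(B-k)!}=\prod_{j<k}\frac{1-u_j}{1+u_j},\qquad u_j=\frac{2j+1}{2B+1},$$
and put $a_{B+1}=0$. The product formula shows that $a_k<e^{-2k^2/(2B+1)}$ for $k\ge1$. It also shows that $\ln a_k=-(1+o(1))k^2/B$ for $k=o(B)$.

The orthonormal polynomial of degree $k$ for counting measure on $\{0,\dots,B\}$ has squared value
$$\frac{(2k+1)(B!)^2}{(B+k+1)!(B-k)!}=a_k-a_{k+1}$$
at zero [18, §2.8]. Let $R_d$ be the residual of $\mathbf 1\{x=0\}$ after orthogonal projection onto polynomials of degree at most $d$. Telescoping gives
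$$R_d(0)=\|R_d\|_2^2=a_{d+1}.\tag{12}$$

*Upper bound.* Put $r=\lceil\rho B\rceil-1$. Train $\mathcal A$, and credit each user's utility to its first maximizing beam. The mean credits sum to at most $1$, and removing beams loses at most their total mean credit. Since $r/B<\rho$, finitely many users identify $r$ beams whose removal is admissible, with probability at least $1-\delta/2$.

Use the freed slots to estimate $\mathbb E\min_{i\in\mathcal I}X_i$ for all sets $\mathcal I$ with $1\le|\mathcal I|\le r$. For $k\ge1$,
$$\int_0^1\mathbb E\binom{N_{\mathcal S}(u)}k\,du=\sum_{\mathcal I\subseteq\mathcal S,\ |\mathcal I|=k}\mathbb E\min_{i\in\mathcal I}X_i.$$
So the integrated mean of any polynomial of degree at most $r$ in $N_{\mathcal S}(u)$ can be estimated to any accuracy.

By (12), one such polynomial approximates $\mathbf 1\{N=0\}$ on $\{0,\dots,B\}$ to within
$$\sqrt{a_{r+1}}<\epsilon_1:=\exp\big(-\rho^2B^2/(2B+1)\big).$$
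By (3), finitely many users therefore give $|\hat f-f|\le\epsilon_1$ on all $B$-sets, with probability at least $1-\delta/2$. Apply Step 5 to all $B$-sets with $\epsilon_1$ in place of $\epsilon_0$. As in Appendix A, this yields
$$\Gamma\le4\epsilon_1=B^{-a^2/2+o(1)}.$$

If $a\ge1$, then $4\epsilon_1\le\rho$ for large $B$. The list of sets with $\hat f(\mathcal S)\ge\max\hat f-2\epsilon_1$ contains an optimal set. Each member has value at least $f^\star-4\epsilon_1$, and so is admissible.

Now run UCB1 with the members of this list as arms. For finitely many arms with rewards in $[0,1]$, its expected regret is $O(\ln T)$, with an instance-dependent constant [19]. Markov's inequality and the Borel–Cantelli lemma along $T=2^j$ make the regret $o(T)$ almost surely. Hence $\Gamma=0$.

*Lower bound.* Let $a<1$, and fix $\eta\in(0,1/6)$ with $(1+3\eta)a<1$. Set
$$s_0=(1+3\eta)\rho,\qquad j=\lfloor s_0B\rfloor,\qquad l=\lceil\sqrt B\rceil,\qquad d=j+2l.$$
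The polynomial
$$G(x)=\frac{B\,(1-\mathsf T_l(1-2x/B))}{2l^2x}$$
has degree $l-1$ and satisfies $G(0)=1$. Also $0\le G(x)\le1/x$ on $(0,B]$.

Define a signed measure on $\{0,\dots,B\}$ by
$$\nu=\frac\eta2\,\frac{G^2R_d}{\|R_d\|_2}.$$
It annihilates polynomials of degree at most $j$. By Cauchy–Schwarz, $\sum_{x\ge1}x|\nu(x)|\le\eta$. By (12),
$$\zeta:=\nu(0)=\frac\eta2\sqrt{a_{d+1}}=B^{-(1+3\eta)^2a^2/2+o(1)}.$$
In particular, $\zeta\le\eta$ and $\zeta/\rho\to\infty$.

The parts $\nu^+$ and $\nu^-$ have the same mass, which is at most $\eta$. Complete them to probability laws $\mu_0$ and $\mu_1$ by adding mass at $1$. These laws share their first $j$ moments and have mean at most $2$. They satisfy $\mu_0(0)=\zeta$, $\mu_0(1)\ge1-\eta$ and $\mu_1(0)=0$.

Take $v=1-\zeta/6$ and $P_i=P(v,\mu_i)\in\mathcal P_L$. By Lemma 2, under $P_0$,
$$f(\mathcal A)-f(\mathcal S)\ge s\big[\zeta/2+(1-\eta)^2(1-s)\big].$$
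The right side is concave in $s$. For large $B$, it exceeds $\rho$ at both $s=s_0$ and $s=1$. Every $P_0$-admissible action therefore has $s<s_0$, and the sum in (10) is empty.

By (11), with probability at least $1-\delta$ under $P_1$, a safe policy uses only such actions forever. Under $P_1$ we have $f^\star=1$. By (8), each of these actions has regret at least $(1-v)(1-2s_0)\ge\zeta/12$. Thus $\Gamma\ge\zeta/12$, and letting $\eta\downarrow0$ completes the proof. ∎

## References

[1] V. Va, T. Shimizu, G. Bansal, and R. W. Heath, Jr., "Online learning for position-aided millimeter wave beam training," arXiv preprint, Sep. 2018.

[2] Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári, "Conservative bandits," in *Proc. ICML*, 2016.

[3] T. Hu, L. Cai, and E.-V. Vlatakis-Gkaragkounis, "Three worlds for the price of a logarithm: Baseline-protected best-of-both-worlds combinatorial semi-bandits," arXiv:2610.36245, 2026.

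[4] K. Khezeli and E. Bitar, "Safe linear stochastic bandits," in *Proc. AAAI*, 2020.

[5] A. Moradipari, C. Thrampoulidis, and M. Alizadeh, "Stage-wise conservative linear bandits," in *Proc. NeurIPS*, 2020.

[6] S. Katariya, B. Kveton, Z. Wen, and V. K. Potluru, "Conservative exploration using interleaving," in *Proc. AISTATS*, 2019.

[7] M. Simchowitz, K. Jamieson, and B. Recht, "Best-of-K bandits," in *Proc. COLT*, 2016.

[8] Y. Guan, "Bandits with probing: Optimal coverage and the role of feedback," arXiv:2609.15248, 2026.

[9] "Learning a shared beam-pair subset with beamforming gain guarantees," arXiv:2612.30613, 2026.

[10] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, 1990.

[11] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins, "Tight bounds for learning RUMs from small slates," in *Proc. NeurIPS*, 2024.

[12] R. Špalek, "A dual polynomial for OR," arXiv preprint, 2008.

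[13] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[14] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[15] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. COLT*, 2017.

[16] A. Orlitsky, A. T. Suresh, and Y. Wu, "Optimal prediction of the number of unseen species," *Proc. Natl. Acad. Sci.*, vol. 113, 2016.

[17] Z. Marzi, D. Ramasamy, and U. Madhow, "Compressive channel estimation and tracking for large arrays in mm-wave picocells," *IEEE J. Sel. Topics Signal Process.*, vol. 10, 2016.

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[19] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, 2002.
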